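# Sketching the Cost of Every Cluster in Information Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be remembered about $n$ probability distributions on $[d]$ in order to cluster them under the Kullback-Leibler (KL) divergence. For $k$-means, the Johnson-Lindenstrauss lemma shows that logarithmically many numbers per point preserve the cost of every cluster. The reason is that this cost is a function of pairwise distances. For KL, Chaudhuri and McGregor showed that pairwise Hellinger divergences determine the cost up to a factor $O(\log n)$, and this loss is unavoidable.

We show that short descriptions exist nevertheless. Fix $\epsilon>0$ and let $\delta$ be the smallest nonzero Hellinger divergence between inputs. We give each distribution a label of $\mathrm{polylog}(nd/\delta)$ bits so that, for all $2^n$ subsets simultaneously, the labels of a subset determine both its total and its maximum KL cost within a factor $1\pm\epsilon$. The labels are computed jointly in polynomial time. The total cost is decoded in polynomial time, and the maximum cost by exhaustive search. For the total cost we also show that $n\,(1/\epsilon)^{O(1/\epsilon)}\,\mathrm{polylog}(nd/\delta)$ bits suffice in all, and that $\Omega(n\min\{n,2^{\Omega(1/\epsilon)}\})$ bits are necessary.

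## 1 Introduction

Let $p^1,\dots,p^n$ be distributions on $[d]$, and let $\mathrm{KL}(p,q)=\sum_i p_i\ln(p_i/q_i)$. A cluster $S\subseteq[n]$ has a total cost and a maximum cost,

$$\mathrm{SumCost}(S)=\min_c\sum_{j\in S}\mathrm{KL}(p^j,c),\qquad \mathrm{MaxCost}(S)=\min_c\max_{j\in S}\mathrm{KL}(p^j,c),$$

where $c$ ranges over all distributions. Chaudhuri and McGregor [8] studied two ways of partitioning the input into $k$ clusters. The problem $\mathrm{MTC_{KL}}$ minimizes the sum of the total costs, and $\mathrm{MMC_{KL}}$ minimizes the largest maximum cost.

Their structural result is that both costs are within a factor $O(\log n)$ of Euclidean costs of the vectors $\sqrt{p^j}$. After a random projection [15], a few numbers per distribution therefore describe all $2^n$ clusters with distortion $O(\log n)$. We reduce this distortion to $1+\epsilon$ while keeping the descriptions polylogarithmic.

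**Why every cluster?** Clustering algorithms choose their clusters adaptively, so an estimate that is good for each fixed cluster with high probability is not enough. A summary that is correct on all clusters preserves the objective of every partition, for every $k$ and under any side constraints.

The two costs also have a meaning outside clustering. Regard the $p^j$ as the rows of a channel. Then $\mathrm{SumCost}(S)/|S|$ is the mutual information when the input is uniform on $S$, and $\mathrm{MaxCost}(S)$ is the capacity when only inputs in $S$ may be used.

**Why not distances?** No information about pairs can give a factor better than $\Omega(\log n)$.

**Example 1** *Let $p^j=(e_0+e_j)/2$, where $e_i$ is the point mass at $i$. Let $q^j$ be uniform on the positive entries of the $j$-th nonconstant row of a normalized Hadamard matrix. In each family, two members agree on half of their mass and are disjoint on the rest. Hence all pairwise $f$-divergences are the same in the two families. However, $n$ members of the first family have total cost $(n/2)\ln n$, while $n$ members of the second have total cost at most $n\ln2$.*

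A map into a simplex of polylogarithmic dimension cannot work either. In dimension $d'$, the maximum cost of a set is $O(\log d')$ times the largest cost of a pair in it [8, Lemma 21]. Preserving the maximum costs of the first family within a constant factor therefore requires $d'=n^{\Omega(1)}$.

### 1.1 Prior Work on Sketching

**Euclidean Space:** The Johnson-Lindenstrauss lemma [15] preserves the $k$-means cost of every subset in dimension $O(\epsilon^{-2}\log n)$. Makarychev et al. [18] showed that dimension $O(\epsilon^{-2}\log(k/\epsilon))$ preserves the cost of every $k$-partition. Indyk and Wagner [12] studied the number of bits needed to store all distances, and Charikar and Waingarten [7] sketched the optimal clustering cost in $\ell_p$ for $p\in[1,2]$.

**Information Divergences:** Guha et al. [11] proved that many divergences have no small multiplicative sketch under coordinate updates. Abdullah et al. [1] gave $(1+\epsilon)$ sketches and dimension reduction for the Jensen-Shannon divergence when each coordinate is seen whole. Since that divergence is the total cost of a pair, their result is the case $|S|=2$ of our problem. For KL itself, Bhattacharya et al. [5] obtain embeddings whose distortion depends polynomially on the reciprocal of the smallest probability. For general inputs and all clusters, we know of no earlier summary of near-linear size with distortion $o(\log n)$.

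**Sampling Coordinates:** Many sums over coordinates can be approximated by about $n$ reweighted terms. See Talagrand [21] and Reis and Rothvoss [20] for $\ell_1$, and Jambulapati et al. [14] for generalized linear models. A summary of this kind keeps about $n^2$ matrix entries, whereas we can afford about $n$.

Several of our tools are borrowed. We use coordinated threshold sampling [6, 10], and we group entries by magnitude as in [13, 2]. The use of the contraction principle to analyze a sample of coordinates follows [21, 17]. Points are stored relative to nearby points, as in [12]. We also use sparse covers [3] and information dispersal [19].

### 1.2 Our Contributions

We assume no lower bound on the probabilities. The parameter $\delta$ plays the role of numerical precision. For example, if all probabilities are fractions with denominators at most $M$, then $\delta\ge1/(4M^4)$.

1. *Sketching Average Distortion:* We build a data structure of $n\,(1/\epsilon)^{O(1/\epsilon)}\,\mathrm{polylog}(nd/\delta)$ bits that returns $(1\pm\epsilon)\mathrm{SumCost}(S)$ for every $S\subseteq[n]$. For fixed $\epsilon$, a query takes $|S|\,\mathrm{polylog}(nd/\delta)$ operations. With $(\epsilon^{-1}\log n)^{O(1/\epsilon)}\,\mathrm{polylog}(nd/\delta)$ bits per point, the structure can be split into labels so that a query reads only the labels of $S$ (Theorem 8).

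2. *Sketching Maximum Distortion:* The same labels determine $(1\pm\epsilon)\mathrm{MaxCost}(S)$ for every $S$, by an exponential-time decoder (Theorem 11).

3. *Oblivious Sketches:* If an additive error $\epsilon$ is allowed as well, each distribution can be sketched on its own using shared randomness. The sketches then give the mutual information under every prior (Theorem 4).

4. *Hardness Results:* Preserving all total costs within $1\pm\epsilon$ requires $\Omega(n\min\{n,2^{\Omega(1/\epsilon)}\})$ bits (Theorem 12). Thus the exponent in the size of our data structure is optimal up to a factor $\log(1/\epsilon)$. We also show that a purely multiplicative guarantee is impossible for short oblivious sketches, and for clusters with weights (Theorem 13).

These results concern the costs of clusters. The sketches do not contain the centers, and they do not make it easy to find an optimal partition.

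**Notation:** We write $\mathrm{He}(p,q)=\|\sqrt p-\sqrt q\|^2$, and $a=b\pm c$ means $|a-b|\le c$. We assume $n\ge2$, $\delta\le1$ and $\epsilon\le1/16$. The letter $C$ denotes an absolute constant that may change between occurrences. We prove error bounds with $C\epsilon$ in place of $\epsilon$, which is enough after rescaling $\epsilon$.

Let $N$ be the least power of two above $(nd/(\epsilon\delta))^{C_1}$, where $C_1$ is a large absolute constant, and let $L=\log_2N$. Exponents hidden by "polylog" are absolute. "With high probability" means with probability at least $1-1/n$. Running times count arithmetic operations, including square roots and logarithms.

## 2 Information Geometry

We work with square roots of probabilities. Let

$$\mathrm{kl}(a,c)=a\ln(a/c)-a+c\ \ge\ (\sqrt a-\sqrt c)^2 .$$

For $x\in\mathbb R^s$, put $\mu=\|x\|/\sqrt s$ and define

$$E(x)=\sum_jx_j^2\ln(x_j^2/\mu^2)=\sum_j\mathrm{kl}(x_j^2,\mu^2).$$

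The *cost* of vectors $x^1,\dots,x^s\in\mathbb R^d$ is $\sum_iE(x_i^1,\dots,x_i^s)$. The best center for the total cost is the centroid [4], so $\mathrm{SumCost}(S)$ is the cost of the vectors $\sqrt{p^j}$, $j\in S$.

For nonnegative vectors, the lower bound on $\mathrm{kl}$ shows that the cost is at least the sum of squared distances to some point. Hence

$$\mathrm{cost}(x^1,\dots,x^s)\ \ge\ \frac1{2s}\sum_{j,j'}\|x^j-x^{j'}\|^2. \tag{1}$$

We also need the following bound, valid for real $x$ and $c>0$:

$$|2x\ln(x^2/c)|\ \le\ 4\big(1+\ln_+(|x|/\sqrt c)\big)\,\big||x|-\sqrt c\big|. \tag{2}$$

To see it, put $r=|x|/\sqrt c$. Then $r\ln(1/r)\le1-r$ for $r\le1$, and $r\ln r\le(r-1)(1+\ln r)$ for $r\ge1$.

The first lemma says that the cost is stable under Euclidean perturbations. The case $A=0$ recovers the logarithmic upper bound of [8, Lemma 12].

**Lemma 1** *Suppose $\sum_{j\le s}\|x^j-\zeta\|^2\le A^2$ for some vector $\zeta$, and $\sum_{j\le s}\|x^j-\tilde x^j\|^2\le B^2$. Then the costs of $(x^j)$ and $(\tilde x^j)$ differ by at most $(8+4\ln s)(A+B)B$.*

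**Proof:** Consider a single coordinate. We have $\partial_jE(x)=2x_j\ln(x_j^2/\mu^2)$ and $|x_j|\le\sqrt s\,\mu$. By (2),
$$|\partial_jE(x)|\le(4+2\ln s)\big||x_j|-\mu\big|.$$
The triangle inequality gives $\sqrt s\,\big|\mu-|\zeta|\big|\le\|x-\zeta\mathbf 1\|$. Therefore $\|\nabla E(x)\|\le(8+4\ln s)\|x-\zeta\mathbf 1\|$.

Now sum the squares over the coordinates. On the segment from $(x^j)$ to $(\tilde x^j)$, the gradient of the cost has norm at most $(8+4\ln s)(A+B)$. ■

**Separating Magnitudes:** A sample will reveal the large entries of a coordinate and miss the small ones. The next lemma shows that it is enough to account for interactions between entries of comparable magnitude. It is the source of the exponential dependence on $1/\epsilon$.

**Lemma 2** *Let $\zeta\ge0$, $v\in\mathbb R^s$ and $R\ge e^{1/\epsilon}$. Let $H_1,\dots,H_s\ge h>0$ satisfy $\sum_jH_j\le5sh$. For $J\subseteq[s]$ put $G(J)=E(\zeta\mathbf 1+v_J)$, where $v_J$ equals $v$ on $J$ and is zero elsewhere. For each integer $r$, define the band*
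$$J_r=\{j:R^{r-1}<v_j^2/H_j\le R^r\}.$$
*Then*
$$\sum_r\big(G(J_{r-1}\cup J_r)-G(J_r)\big)=G([s])\pm C\big(\epsilon\,G([s])+R^{-\epsilon}\|v\|^2\big).$$

**Proof:** The case $v=0$ is trivial, so by scaling we may assume $\|v\|=1$. Put $\omega=\sqrt s\,\zeta$ and
$$Q(J)=\|\zeta\mathbf 1+v_J\|^2=\omega^2+\sum_{j\in J}(2\zeta v_j+v_j^2).$$
Every $Q(J)$ lies in the interval $K=[(\omega-1)_+^2,(\omega+1)^2]$.

Let $g(q)=q\ln(q/(\omega+1)^2)-q$. The set function $G(J)+g(Q(J))-g(\omega^2)$ is additive over $j\in J$, and an index with $v_j=0$ contributes nothing to it. For such a function the claimed identity is exact. The error to be bounded is therefore $|\Psi|$, where
$$\Psi=g(Q([s]))-g(\omega^2)-\sum_r\big[g(Q(J_{r-1}\cup J_r))-g(Q(J_r))\big].$$

For $q,q'\in K$ and any $\lambda\ge1$,
$$|g(q)-g(q')|\le12\Big(\frac{\lambda|q-q'|}{\omega+1}+e^{-\lambda}\Big). \tag{3}$$
Indeed, if $\omega\ge2$ then $|g'|\le2\ln\frac{\omega+1}{\omega-1}\le\frac{12}{\omega+1}$ on $K$. If $\omega<2$ then $|g'(q)|\le\lambda+(\ln(9/q)-\lambda)_+$, and the last term has integral $9e^{-\lambda}$ over $q>0$.

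Choose $r_0$ with $R^{-1/2}\le R^{r_0}sh\le R^{1/2}$. If only the bands $r_0$ and $r_0+1$ are nonempty, the sum telescopes and $\Psi=0$. We reach this situation by setting $v$ to zero on the other bands, one band at a time. Removing band $r$ shifts four arguments of $g$ within $K$, each by
$$U_r=\sum_{j\in J_r}(2\zeta v_j+v_j^2).$$
Let $\ell\ge1$ be the distance from $r$ to $\{r_0,r_0+1\}$, and let $V_r=\sum_{j\in J_r}v_j^2\le1$.

*Low bands.* Suppose $r=r_0-\ell$. Then $V_r\le5shR^r\le5R^{-\ell/2}$. By Cauchy-Schwarz,
$$|U_r|\le2\omega\sqrt{V_r}+V_r\le5(\omega+1)R^{-\ell/4}.$$

*High bands.* Suppose $r=r_0+1+\ell$. Every $j\in J_r$ has $sv_j^2\ge R^{\ell/2}$. So $|v_j|\le v_j^2\sqrt s\,R^{-\ell/4}$, and
$$|U_r|\le2\omega R^{-\ell/4}+V_r.$$
If $\omega+1\ge R^{\ell/8}/2$, this is at most $4(\omega+1)R^{-\ell/8}$.

Otherwise, let $x=\zeta\mathbf 1+v$ for the original $v$, and note that $\sqrt s\,\mu\le\omega+1$. For $j\in J_r$ we then have $|x_j|\ge|v_j|/2$ and $x_j^2/\mu^2\ge R^{\ell/4}$. Since $\ln R\ge16$,
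$$\mathrm{kl}(x_j^2,\mu^2)\ge x_j^2\Big(\frac{\ell\ln R}4-1\Big)\ge\frac{v_j^2\,\ell\ln R}{32}.$$

Now take $\lambda=\epsilon\ell\ln R\ge1$, so that $R^{-\ell/8}\le e^{-2\lambda}$. In every case,
$$\frac{\lambda|U_r|}{\omega+1}\le5e^{-\lambda}+32\,\epsilon\sum_{j\in J_r}\mathrm{kl}(x_j^2,\mu^2).$$
Apply (3) and sum over the removed bands. The lemma follows because $\sum_{\ell\ge1}R^{-\epsilon\ell}\le2R^{-\epsilon}$. ■

**Priors:** For a distribution $w$ on $[n]$, let
$$I(w)=\sum_jw_j\,\mathrm{KL}\Big(p^j,\sum_{j'}w_{j'}p^{j'}\Big)$$
be the mutual information. If all $sw_j$ are integers, then $sI(w)$ is the total cost of a multiset of size $s$. Such priors approximate all others.

**Lemma 3** *Let $0<\alpha<1$ and $s=\lceil n/\alpha\rceil$. For every $w$ there is a prior $w'$ on the support of $w$, with all $sw'_j$ integers, such that*
$$(1-\alpha)I(w)\le I(w')\le I(w)+\alpha\ln(en/\alpha).$$

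**Proof:** The integers $\lceil(1-\alpha)sw_j\rceil$ sum to at most $s$. Increase a nonzero one until they sum to $s$, and divide by $s$. This gives $w'=(1-\alpha)w+\alpha w''$ for some prior $w''$.

The lower bound is concavity of $I$. For the upper bound, condition on the coin that chooses between $w$ and $w''$. That coin has entropy at most $\alpha\ln(e/\alpha)$, and $I(w'')\le\ln n$. ■

## 3 Sampling Coordinates

In this section we develop the estimator used by all of our sketches. Its simplest application is the following.

**Theorem 4** *Using shared randomness, each of $n$ distributions on $[d]$ can be mapped on its own to $(1/\epsilon)^{O(1/\epsilon)}\,\mathrm{polylog}(nd)$ bits so that the following holds with high probability. For every prior $w$, the sketches in the support of $w$ determine $I(w)\pm\epsilon(1+I(w))$.*

For multiplicative error we will have to measure points from a nearby origin, each at its own scale. We therefore work in the following setting.

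**Definition 5** *A frame consists of an origin $\zeta\in\mathbb R_{\ge0}^d$, a number $h>0$, and, for each $j\in[n]$, a vector $v^j\in\mathbb R^d$ and a number $H_j\ge\max\{h,\|v^j\|^2\}$. A multiset $S$ of size $s\le N$ is admissible if $\sum_{j\in S}H_j\le5sh$. Its cost in the frame is $\sum_iG_i(S)$, where $G_i(S)=E\big((\zeta_i+v_i^j)_{j\in S}\big)$.*

### 3.1 One Sample for All Clusters

The sample is too small for a union bound over clusters. Instead we use the fact that the only non-additive part of $G_i(S)$ is essentially a Lipschitz function of a sum over $S$.

Let $\sigma_i$ be independent random signs, and let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable. The contraction principle [17, Theorem 4.12] says that if each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then for $q\ge1$ and any finite set of vectors $y$,
$$\Big\|\sup_y\Big|\sum_i\sigma_i\varphi_i(y_i)\Big|\Big\|_q\le2\,\Big\|\sup_y\Big|\sum_i\sigma_iy_i\Big|\Big\|_q .$$

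**Lemma 6** *Fix a frame, a number $t\ge L$, and probabilities $\pi_i>0$ with $\pi_i\ge\min\{1,\,t\max_j(v_i^j)^2/H_j\}$. Independently, let $\xi_i$ equal $1/\pi_i$ with probability $\pi_i$, and $0$ otherwise. With probability at least $1-1/N$, every admissible $S$ satisfies*
$$\Big|\sum_i(\xi_i-1)G_i(S)\Big|\le CL^{3/2}t^{-1/2}\,|S|\,h .$$

**Proof:** Fix the size $s$. We may discard the coordinates with $\pi_i=1$ and the points with $H_j>5sh$.

Consider one coordinate and drop its index. Put
$$\tau=\pi h/t,\qquad c=\zeta^2+\tau,\qquad a_j=(\zeta+v^j)^2,\qquad b^j=\sqrt\tau\,|v^j|+(v^j)^2 .$$
By hypothesis $(v^j)^2\le\tau H_j/h\le5s\tau$. Let $\psi(a)=\mathrm{kl}(a,c)-\mathrm{kl}(\zeta^2,c)$. This differs from $a\ln a$ by an affine function, so
$$G(S)=\sum_{j\in S}\psi(a_j)-s\,\psi(\bar a),\qquad\text{where }\bar a=\frac1s\sum_{j\in S}a_j .$$

For the first term, the derivative of $\psi(x^2)$ is $2x\ln(x^2/c)$. Integrating (2) from $\zeta$ to $\zeta+v^j$ gives $|\psi(a_j)|\le CLb^j$.

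For the second term, admissibility places $\bar a$ in the interval
$$K=\{a\ge0:|\sqrt a-\zeta|\le\sqrt{5\tau}\}.$$
If $\zeta\ge5\sqrt\tau$, then $|\psi'(a)|=|\ln(a/c)|\le C\sqrt{\tau/c}$ on $K$. Otherwise $\tau\le c\le26\tau$ and $\psi'\le C$ on $K$. In that case replace $\psi'$ by $\max\{\psi',-4\ln N\}$, keeping the value $0$ at $\zeta^2$. This changes $\psi$ by at most $cN^{-4}$.

In both cases, on $K$ the function $\psi$ is within $26\tau N^{-4}$ of a function that vanishes at $\zeta^2$ and has Lipschitz constant $\lambda=CL\sqrt{\tau/c}$. Extend that function to $\mathbb R$ with the same Lipschitz constant. Note also that $\lambda|a_j-\zeta^2|\le CLb^j$.

Restoring the index $i$, we have shown that
$$G_i(S)=\sum_{j\in S}f_i^j-\varphi_i\Big(\sum_{j\in S}y_i^j\Big)\pm26s\tau_iN^{-4}.$$
Here $|f_i^j|,|y_i^j|\le CLb_i^j$, and $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$. None of these depends on $S$ except through $s$. Since $|\xi_i-1|\tau_i\le h/t$, the last terms contribute at most $sh/t$ in total.

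The first term is a special case of the second, so we treat the second. Let $q=3L$. Symmetrize, and then apply the contraction principle conditionally on $\xi$. This gives
$$\Big\|\sup_S\Big|\sum_i(\xi_i-1)\varphi_i\Big(\sum_{j\in S}y_i^j\Big)\Big|\Big\|_q
\le4\Big\|\sup_S\Big|\sum_{j\in S}Z_j\Big|\Big\|_q
\le20\,sh\,\Big\|\max_j\frac{|Z_j|}{H_j}\Big\|_q,$$
where $Z_j=\sum_i\sigma_i\xi_iy_i^j$. Only $n$ random variables remain.

From $(v_i^j)^2\le\tau_iH_j/h$ and $h\le H_j$ we get
$$\frac{b_i^j}{\pi_i}\le\frac{2H_j}t,\qquad\sum_i\frac{(b_i^j)^2}{\pi_i}\le\frac{4H_j\|v^j\|^2}t\le\frac{4H_j^2}t .$$
Bernstein's inequality therefore gives
$$\|Z_j\|_q\le CLH_j\big(\sqrt{q/t}+q/t\big)\le CL^{3/2}t^{-1/2}H_j.$$
Taking the maximum over $j$ costs a factor $n^{1/q}\le2$. A random variable exceeds twice its $L^q$ norm with probability at most $2^{-q}=N^{-3}$. A union bound over the two terms and the $N$ values of $s$ finishes the proof. ■

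### 3.2 The Estimator

Draw independent thresholds $u_1,\dots,u_d\in\{1,\frac12,\frac14,\dots\}$ with $\Pr[u_i\le2^{-\ell}]=2^{-\ell}$. They are shared by all points and all frames. We have $\Pr[u_i\le a]\le a$ for all $a\ge0$. Except with probability $1/N$, every $u_i$ is at least $N^{-2}$ and can be written in $O(L)$ bits.

Given a parameter $\gamma\in[1/N,\epsilon]$, let $R$ and $t$ be the least powers of two with $R\ge\gamma^{-1/\epsilon}$ and $t\ge L^5/\gamma^2$. Put
$$T_0=tR^2,\qquad\eta=\gamma/L .$$
Call the entry $(i,j)$ of a frame *visible* if $(v_i^j)^2\ge u_iH_j/T_0$.

**Lemma 7** *Fix a frame independently of $u$. With probability $1-O(L/N)$, the following holds for every admissible $S$. Suppose we know $S$, its size $s$, and the numbers $H_j$ for $j\in S$. Suppose also that for each visible entry $(i,j)$ with $j\in S$ we know $i$, $j$, $u_i$, $v_i^j$, and some number within $\eta|v_i^j|/\sqrt s$ of $\zeta_i$. Then we can compute the cost $\Gamma$ of $S$ in the frame with error at most $C(\epsilon\Gamma+\gamma sh)$, in time near-linear in the size of these data.*

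**Proof:** Let $r_1$ be the largest integer with $R^{r_1}\le\eta^2/d$, so that $|r_1|=O(L)$. Set to zero every entry with $(v_i^j)^2/H_j\le R^{r_1}$. By Lemma 1, with $A^2=5sh$ and $B=\eta A$, this changes the cost by at most $C\gamma sh$.

Apply Lemma 2 in each coordinate $i$, and write $J_{i,r}$ and $G_i(\cdot)$ for its bands and its set function. Since $R^{-\epsilon}\le\gamma$,
$$\Gamma=\sum_{r=r_1+1}^{1}\ \sum_i\big(G_i(J_{i,r-1}\cup J_{i,r})-G_i(J_{i,r})\big)\pm C(\epsilon\Gamma+\gamma sh).$$
Put $\pi_r=\min\{1,tR^r\}$ and $\xi_{i,r}=\mathbf 1[u_i\le\pi_r]/\pi_r$. Our estimate is
$$\sum_{r=r_1+1}^{1}\ \sum_i\xi_{i,r}\big(G_i(J_{i,r-1}\cup J_{i,r})-G_i(J_{i,r})\big). \tag{4}$$

The band of an entry does not depend on $S$. So for fixed $r$, each of the two terms is a coordinate cost in a fixed frame, namely the one obtained by zeroing all entries outside the relevant bands. Lemma 6 applies to that frame with $\pi_i=\pi_r$. There are $O(L)$ applications, and their total error is $CL^{5/2}t^{-1/2}sh\le C\gamma sh$.

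An entry that occurs in (4) with $\xi_{i,r}\ne0$ satisfies $(v_i^j)^2/H_j>R^{r-2}\ge u_i/T_0$. Hence it is visible, and we know everything in (4) except the origin.

To evaluate $G_i(J)$ for nonempty $J$, use the approximation of $\zeta_i$ supplied by any entry of $J$. This takes $O(|J|)$ operations, since the other $s-|J|$ arguments of $E$ are equal. By Lemma 1, with $A^2=\sum_{j\in J}(v_i^j)^2$ and $B=\eta A$, the error is at most $C\gamma A^2$. The total error from this source is at most
$$C\gamma\sum_{j\in S}\sum_rW_{j,r},$$
where $W_{j,r}$ is the sum of $\xi_{i,r}(v_i^j)^2$ over the entries of $v^j$ in bands $r-1$ and $r$.

Each $W_{j,r}$ is either deterministic or a sum of independent terms in $[0,H_j/t]$. By the Chernoff bound it is at most twice its mean plus $CLH_j/t$, except with probability $N^{-2}$. For fixed $j$, the means sum to at most $2H_j$. So $\sum_rW_{j,r}\le CH_j$ for all $j$, and this last error is also at most $C\gamma sh$. ■

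From now on, $x^j$ denotes $\sqrt{p^j}$ with each coordinate rounded down to a multiple of $N^{-2}$. By Lemma 1 with origin $0$,
$$\text{rounding changes the cost of a multiset of size }s\le N\text{ by at most }s/N. \tag{5}$$

**Proof of Theorem 4:** Define $N$ with $\delta=1$, and take $\gamma=\epsilon$. Use the frame $\zeta=0$, $v^j=x^j$, $H_j=h=1$, in which every multiset of size at most $N$ is admissible.

The sketch of $p^j$ lists $(i,u_i,x_i^j)$ for its visible entries. Their expected number is at most $T_0$, so by the Chernoff bound all the sketches have $O(T_0)$ entries. Given $w$, apply Lemma 3 with $\alpha=\epsilon^2/n$. Then apply (5) and Lemma 7 to the resulting multiset, and divide by $s$. ■

## 4 Sketching Average Distortion

We now remove the additive error. This is the main result of the paper.

**Theorem 8** *Let $p^1,\dots,p^n$ be distributions on $[d]$ whose nonzero pairwise Hellinger divergences are at least $\delta$. Each of the following can be constructed in time polynomial in $n$, $d$ and its size. With high probability, it is correct for all nonempty $S\subseteq[n]$ simultaneously.*

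*(a) A data structure of $nb$ bits, where $b=(1/\epsilon)^{O(1/\epsilon)}\,\mathrm{polylog}(nd/\delta)$, that returns $(1\pm\epsilon)\mathrm{SumCost}(S)$ in $|S|\,b$ operations.*

*(b) Labels of $(\epsilon^{-1}\log n)^{O(1/\epsilon)}\,\mathrm{polylog}(nd/\delta)$ bits each, such that $(1\pm\epsilon)\mathrm{SumCost}(S)$ is computable from the labels of $S$ in time polynomial in their total length.*

The plan is to use a frame whose origin $x^z$ lies near the middle of $S$. The additive error of Lemma 7 is then small compared with the cost, by (1). There are two obstacles.

First, a point cannot store its difference from every possible origin. It will store differences from a few *hubs*, and the decoder will subtract two such differences.

Second, Lemma 7 needs the origin $\sqrt s$ times more accurately than it needs the points, and this takes $s$ times more space. We can afford it because a suitable origin has about $s/2$ points near it, which share the expense.

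### 4.1 Hubs and Lists

Let $F(S)$ be the cost of the rounded vectors $(x^j)_{j\in S}$. If the distributions in $S$ are all equal, then $F(S)=\mathrm{SumCost}(S)=0$. Otherwise (1) gives $\mathrm{SumCost}(S)\ge\delta/2$, and (5) gives $F(S)=(1\pm\epsilon)\mathrm{SumCost}(S)$. So it suffices to approximate $F$.

Distinct inputs have $\|x^j-x^{j'}\|\ge\sqrt\delta/2$. By the Johnson-Lindenstrauss lemma, we can give each $j$ an *image* with $O(\log n)$ coordinates of $O(L)$ bits each, so that the Euclidean distance $D$ between images satisfies
$$\|x^j-x^{j'}\|\le D(j,j')\le2\|x^j-x^{j'}\| .$$

A *scale* is a power of two in $[1/N,8]$. Every positive quantity that we round up to a scale below lies in this range, so rounding at most doubles it.

The next lemma is the sparse cover theorem of Awerbuch and Peleg [3], with one point chosen from each set of the cover.

**Lemma 9** *There is $\kappa=O(\log n)$, with $\kappa\ge1$, such that for every scale $\rho$ one can find in polynomial time sets $Y(j,\rho)\subseteq[n]$ and points $y(z,\rho)\in[n]$ with the following properties. Each $Y(j,\rho)$ has at most $\kappa$ elements, all within distance $\kappa\rho$ of $j$. Whenever $D(j,z)\le\rho$, we have $y(z,\rho)\in Y(j,\rho)$.*

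We call the elements of $Y(j,\rho)$ the hubs of $j$ at scale $\rho$. Images and hubs are chosen independently of $u$. Define
$$\mathrm{List}(j,y,\theta)=\{(i,u_i,x_i^j,x_i^y):(x_i^j-x_i^y)^2\ge u_i\theta\}.$$
Its expected length is at most $D(j,y)^2/\theta$. Put
$$T=T_0\kappa^2/\eta^2=\gamma^{-O(1/\epsilon)}L^{O(1)}.$$
We use two kinds of record.

- The *card* of $j$ holds its index and its image. For every scale $\rho$ it also holds $y(j,\rho)$, the set $Y(j,\rho)$, and $\mathrm{List}(j,y,\rho^2/T)$ for each $y\in Y(j,\rho)$.
- For a power of two $m\le2n$, the *profile of order $m$* of $z$ holds the image of $z$. For every scale $\rho$ it also holds the hub $y=y(z,\rho)$ and $\mathrm{List}(z,y,\rho^2/(Tm))$.

By the Chernoff bound, except with probability $1/N$, every card has $TL^{O(1)}$ bits and every profile of order $m$ has $mTL^{O(1)}$ bits.

**Lemma 10** *With probability $1-O(nL^2/N)$, the following holds for every $S\subseteq[n]$, every $z\in[n]$ and every order $m\ge|S|$. From the cards of $S$ and the profile of order $m$ of $z$, we can compute*
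$$F(S)\pm C\Big(\epsilon F(S)+\gamma\sum_{j\in S}D(j,z)^2\Big)$$
*in $mTL^{O(1)}$ operations.*

**Proof:** We define one frame for each point $z$ and each scale $\rho_0$. Its origin is $x^z$, and $h=4\rho_0^2$. For $j\in[n]$, let $\rho_j$ be the least scale that is at least $\max\{\rho_0,D(j,z)\}$, and put $H_j=4\rho_j^2$.

The hub $y=y(z,\rho_j)$ is common to $j$ and $z$. For each coordinate $i$, put
$$\alpha=x_i^j-x_i^y,\qquad\beta=x_i^z-x_i^y,\qquad M=\max\{|\alpha|,|\beta|\}.$$
If one of $\alpha,\beta$ has absolute value less than $\eta M/\kappa$, replace it by zero. Let $v_i^j$ be the resulting value of $\alpha-\beta$. Since $j$ and $z$ are both within $\kappa\rho_j$ of $y$,
$$\|v^j-(x^j-x^z)\|^2\le2\eta^2\rho_j^2 . \tag{6}$$
In particular $\|v^j\|^2\le H_j$, so this is a frame. There are $O(nL)$ such frames and none depends on $u$. We may therefore assume that Lemma 7 holds for all of them.

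Now let $S$ be given, with $s=|S|$ and $V=\sum_{j\in S}D(j,z)^2$. If $V=0$, return $0$. Otherwise take the least scale $\rho_0$ with $s\rho_0^2\ge V$. Then $sh\le16V$. Also $\rho_j^2\le\rho_0^2+4D(j,z)^2$, so $S$ is admissible. By (6) and Lemma 1, its cost in the frame is $F(S)\pm C\gamma sh$.

It remains to supply the data required by Lemma 7. The numbers $H_j$ are computed from the images. Fix $j\in S$, and put $y=y(z,\rho_j)$ and $\theta=\rho_j^2/T$. We have $\mathrm{List}(j,y,\theta)$ from the card of $j$, and we can extract $\mathrm{List}(z,y,\theta)$ from the profile.

*The visible entries.* Since $|v_i^j|\le2M$, a visible entry satisfies
$$M^2\ge u_i\rho_j^2/T_0=u_i\theta\,(\kappa/\eta)^2 .$$
For any coordinate satisfying this inequality, whichever of $\alpha,\beta$ attains $M$ appears in its list. If the other one is unlisted, its square is less than $u_i\theta\le(\eta M/\kappa)^2$, so it was replaced by zero. Scanning the two lists therefore finds every visible entry, with its exact value $v_i^j$ and its threshold $u_i$.

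*The origin.* Let $(i,j)$ be visible. If $i$ appears in $\mathrm{List}(z,y,\theta/m)$, we know $x_i^z$ exactly. Otherwise $i$ appears in the list of $j$, which gives us $x_i^y$. This value is accurate enough, because
$$(x_i^z-x_i^y)^2<u_i\theta/m\le\eta^2(v_i^j)^2/s .$$

Lemma 7 now gives the stated error. Each $j\in S$ requires scanning two lists of length $TL^{O(1)}$, which gives the running time. ■

### 4.2 Paying for the Origin

**Proof of Theorem 8:** Both constructions store every card, and both begin a query in the same way.

Let $z_0\in S$ be the point whose image is nearest to the mean of the images of $S$. It minimizes $V_0=\sum_{j\in S}D(j,z_0)^2$ among the points of $S$. By (1),
$$V_0\le\frac1s\sum_{j,j'\in S}D(j,j')^2\le8F(S).$$
If $V_0=0$, return $0$. Otherwise let $\rho$ be the least scale with $s\rho^2\ge2V_0$, and let $m$ be the power of two in $[s,2s)$. Then $s\rho^2\le64F(S)$. By Markov's inequality, at least $s/2>m/4$ points of $S$ lie within distance $\rho$ of $z_0$.

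*(a)* Take $\gamma=\epsilon$. For each scale $\rho$ and each order $m$, call a point *crowded* if at least $m/4$ inputs lie within distance $\rho$ of it. Choose a maximal set of crowded points whose pairwise distances exceed $2\rho$. Their balls of radius $\rho$ are disjoint, so there are at most $4n/m$ of them.

Store the profile of order $m$ of each chosen point. For each crowded point, store a pointer to a chosen point within distance $2\rho$. There are $O(L^2)$ pairs $(\rho,m)$, so the total size is $nTL^{O(1)}$.

In a query, $z_0$ is crowded, and its pointer leads to a point $z$ with
$$\sum_{j\in S}D(j,z)^2\le2V_0+8s\rho^2\le CF(S).$$
Lemma 10 returns $(1\pm C\epsilon)F(S)$ in $sTL^{O(1)}$ operations.

*(b)* Take $\gamma=\epsilon/\kappa^2$. For each scale $\rho$, order $m$ and hub $y$, write the profile of order $m$ of $y$ as the coefficients of $TL^{O(1)}$ polynomials of degree less than $\lceil m/4\rceil$. The polynomials are over a prime field of size between $n$ and $2n$.

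Every point $j$ with $y\in Y(j,\rho)$ stores the values of these polynomials at $j$. Any $\lceil m/4\rceil$ such points can recover the profile by interpolation. A point takes part in $O(\kappa L^2)$ of these encodings, so its label has $TL^{O(1)}$ bits.

In a query, put $z=y(z_0,\rho)$. By Lemma 9, more than $m/4$ points of $S$ have $z$ as a hub at scale $\rho$. So the labels of $S$ contain the profile of order $m$ of $z$. Moreover,
$$\sum_{j\in S}D(j,z)^2\le2V_0+2s\kappa^2\rho^2\le C\kappa^2F(S).$$
By the choice of $\gamma$, Lemma 10 again returns $(1\pm C\epsilon)F(S)$. ■

## 5 Sketching Maximum Distortion

The maximum cost needs no new information.

**Theorem 11** *Under the hypotheses of Theorem 8, with high probability the labels of part (b) have the following property. For every nonempty $S\subseteq[n]$, the labels of $S$ determine $(1\pm\epsilon)\mathrm{MaxCost}(S)$. The decoder may take exponential time.*

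We use the redundancy-capacity theorem [9, Theorem 13.1.1], which states that $\mathrm{MaxCost}(S)$ is the maximum of $I(w)$ over the priors supported on $S$. This maximum is at least a constant times the squared diameter of $S$. A single hub is therefore a good enough origin.

**Proof:** For each point $y$ and scale $\rho$, define a frame with origin $x^y$ and $H_j=h=\kappa^2\rho^2$. Put $v^j=x^j-x^y$ if $y\in Y(j,\rho)$, and $v^j=0$ otherwise. Every multiset of size at most $N$ is admissible. Every visible entry of $v^j$ is in $\mathrm{List}(j,y,\rho^2/T)$, together with the exact value $x_i^y$. We may assume that Lemma 7 holds for these $O(nL)$ frames.

Given $S$, pick any $z\in S$. If all distances from $z$ within $S$ vanish, return $0$. Otherwise let $j^*\in S$ be farthest from $z$, and let $\rho$ be the least scale that is at least $D(j^*,z)$. Applying (1) to this pair gives
$$\mathrm{MaxCost}(S)\ge\mathrm{He}(p^{j^*},p^z)/4\ge\max\{\delta,\rho^2\}/C .$$

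The hub $y(z,\rho)$ is common to all of $S$, and we use its frame at scale $\rho$. Let $s=\lceil n/\epsilon\rceil$, and let $w$ be a prior on $S$ with all $sw_j$ integers. By Lemma 7 and (5), we obtain $I(w)$ with error at most
$$C\big(\epsilon I(w)+\gamma\kappa^2\rho^2+1/N\big)\le C\epsilon\,\mathrm{MaxCost}(S).$$
Return the largest estimate over all such $w$. By Lemma 3, one of these priors has $I(w)\ge(1-\epsilon)\mathrm{MaxCost}(S)$. ■

Consequently, a single set of labels determines $(1+O(\epsilon))$-optimal partitions for $\mathrm{MTC_{KL}}$ and $\mathrm{MMC_{KL}}$, for every $k$.

## 6 Hardness Results

The lower bounds in this section are unconditional. All the instances have $d\le n$ and $\delta\ge1/n$. For an $m$-element set $B\subseteq[2m]$, let $q^B$ be the uniform distribution on $B$.

### 6.1 The Dependence on $\epsilon$

For $k$-means, and for the KL cost of pairs [1], the size of a sketch is polynomial in $1/\epsilon$. This fails for general clusters.

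**Theorem 12** *There is a constant $c>0$ such that the following holds for $n\ge8$ and $\epsilon\le c$. Any summary that determines $(1\pm\epsilon)\mathrm{SumCost}(S)$ for all $S\subseteq[n]$ needs $\Omega(n\min\{n,2^{c/\epsilon}\})$ bits in the worst case.*

**Proof:** Let $m=\min\{\lfloor n/4\rfloor,\lfloor2^{c/\epsilon}\rfloor\}\ge2$. If $c$ is small enough, then $\epsilon(1+2\ln(m+1))\le1/6$. By the Gilbert-Varshamov argument, there is a family $\mathcal B$ of $2^{\Omega(m)}$ subsets of $[2m]$, each of size $m$, whose pairwise intersections have size at most $3m/4$.

The coordinates are $0,1,\dots,2m$. The input contains the $2m$ *probes*
$$b^i=(1-1/m)\,e_0+e_i/m,\qquad i\in[2m].$$
Each of the other $n-2m$ inputs is $q^B$ for an arbitrary $B\in\mathcal B$.

Consider the cluster formed by one input $q^B$ and the probes $b^i$ with $i\in B'$, where $B'\in\mathcal B$. Its cost splits over the coordinates as follows:

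- coordinate $0$ contributes $(m-1)\ln(1+1/m)\le1$;
- a coordinate in exactly one of $B,B'$ contributes $\frac1m\ln(m+1)$;
- a coordinate in both contributes $\frac2m\ln\frac{m+1}2$.

The total is
$$(m-1)\ln(1+1/m)+2\ln(m+1)-2\ln2\cdot\frac{|B\cap B'|}m .$$

The summary gives this number with error at most $1/6$. The value for $B'=B$ is smaller than every other value by at least $(\ln2)/2>1/3$. So the summary determines $B$ for each of at least $n/2$ inputs, and it needs $\Omega(nm)$ bits. ■

In particular, an accuracy of order $1/\log n$ already requires $\Omega(n^2)$ bits. We leave open whether the upper bound $(1/\epsilon)^{O(1/\epsilon)}$ can be lowered to $2^{O(1/\epsilon)}$.

### 6.2 Oblivious Sketches and Weighted Clusters

Theorem 8 looks at the whole input, and it answers queries about sets rather than multisets. Both restrictions are needed. Here an $\alpha$-approximation is a number between the cost and $\alpha$ times the cost.

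**Theorem 13** *Let $2\le m\le n/4$ and $1\le\alpha<\ln n/\ln m$.*

*(a) Suppose that every distribution on $[2m]$ is sketched by the same function of that distribution and of shared random bits. If the sketches of any $n$ inputs give an $\alpha$-approximation of $\mathrm{SumCost}([n])$ with probability $2/3$, then sketches need $\Omega(m)$ bits.*

*(b) A summary of $n$ distributions that gives an $\alpha$-approximation of the total cost of every multiset of size $n$ needs $\Omega(nm)$ bits.*

**Proof:** Consider $e_i$ together with $n-1$ copies of $q^B$. If $i\in B$, the center $q^B$ shows that the cost is at most $\ln m$. If $i\notin B$, the centroid has mass $1/n$ on $i$, and the cost is at least $\ln n$. An $\alpha$-approximation therefore decides whether $i\in B$.

For (a), encode $m$ bits as a set $B$ that contains one element of each pair $\{2a-1,2a\}$. A receiver who is sent the sketch of $q^B$ can compute the sketch of any $e_i$, and so recover any chosen bit with probability $2/3$. The one-way communication complexity of this indexing problem is $\Omega(m)$ [16].

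For (b), let the input consist of $e_1,\dots,e_{2m}$ and $n-2m$ arbitrary distributions $q^B$. The summary determines all the sets $B$. ■

Thus oblivious sketches of polylogarithmic size have distortion $\Omega(\log n/\log\log n)$. Among such sketches, the map $p\mapsto\sqrt p$ used by Chaudhuri and McGregor, followed by a random projection, is optimal up to a factor $\log\log n$.
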